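# Local Similarities, Global Error: The Sharp Exponent for Diffusion Coding with Gaussian Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Similarities Global Coding (LSGC) runs a $t$-step random walk on $K$ bases to imitate the diffusion kernel of the graph that also contains two query points. For Gaussian weights of bandwidth $\sigma$, Shaban, Rabiee and Najibi bounded the relative weight of the omitted paths by $O(te^{3\lambda}/K)$, where $\lambda=L^2/2\sigma^2$ and $L$ bounds all distances. We determine how far this can be improved. For fixed $t$, large $\lambda$ and $K\ge e^{\gamma_t\lambda}$, the worst case over configurations of diameter $L$ is $\Theta_t(e^{\gamma_t\lambda}/K)$, both for the omitted paths and for the relative error of the kernel itself. Here $\gamma_1=3$, and
$$\gamma_t=2\sqrt{3+3\epsilon+\epsilon^2}-2-\epsilon,\qquad \epsilon=\frac1{2t-1},\quad t\ge2,$$
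which decreases to $2\sqrt3-2$. The lower bounds hold in the plane. If the points must lie in a ball of diameter $L$, the exponent is $3$ for $t=1$ and $5/4+\Theta(1/t)$ afterwards. We also show that the factor $t$, which is unavoidable for the omitted paths, can be replaced by $\min\{t,1+\lambda\}$ for the kernel error. The kernel bound is therefore uniform in the length of the walk.

**Index Terms.** Feature coding, diffusion kernel, out-of-sample extension, lower bounds, Sinkhorn divergence.

## I. Introduction

### A. Coding with a Random Walk

Feature coding describes a point by its affinities to a dictionary of $K$ bases. Soft assignment coding [3] uses Gaussian affinities. LSGC, introduced in [2] and analysed by Shaban, Rabiee and Najibi [1], spreads these affinities along a random walk on the bases. The inner product $\mathcal K^{2t}(x,y)$ of two codes then stands in for the diffusion kernel $\tilde p^{2t}(x,y)$ [4] of the graph obtained by inserting $x$ and $y$. As with other out-of-sample extensions [5], the graph need not be rebuilt for each query.

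Let $r^{2t}(x,y)$ be the part of $\tilde p^{2t}(x,y)$ carried by paths that have $x$ or $y$ as an interior node. The codes omit these paths. Define the *residual* and the *kernel error* by
$$\rho=\frac{r^{2t}(x,y)}{\tilde p^{2t}(x,y)},\qquad \mathcal E=\left|\log\frac{\tilde p^{2t}(x,y)}{\mathcal K^{2t}(x,y)}\right|.$$
The theorem of [1] is proved for Gaussian weights. Up to an absolute constant, it states that
$$\rho\lesssim \frac{t\,e^{3\lambda}}{K},\qquad \lambda=\frac{L^2}{2\sigma^2}.\tag{1}$$
There $L$ is the diameter of a ball containing the points, although the argument uses it only to bound pairwise distances.

Related work estimates the effect of compressing data to landmarks [6], [7], of sampling [8], and of moving the points [9]. Those results concern other perturbations and other measures of error. We know of no improvement of (1), and of no lower bound on its dependence on $\lambda$.

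### B. Small Bandwidth and Long Walk Drawbacks

The bound (1) is weakest in the regime for which LSGC was designed.

1) **Small bandwidth.** Local similarities mean large $\lambda$. The number of bases needed for a guarantee is then governed by the coefficient of $\lambda$ in the exponent.

2) **Long walks.** Global codes mean large $t$, and (1) says nothing once $t$ is comparable to $K$. No better estimate of $\rho$ can repair this. If all the points coincide, then $\rho=1-(K/(K+2))^{2t-1}$, which tends to $1$.

In that same example, however, $\mathcal K^{2t}=1/(K+1)$ and $\tilde p^{2t}=1/(K+2)$ for every $t$. Thus the identity $\tilde p^{2t}=\mathcal K^{2t}+r^{2t}$ of [1, Lemma 1] is not exact, because inserting the queries also changes the degrees of the bases. The quantities $\rho$ and $\mathcal E$ need separate treatment.

### C. Paper Contributions

We consider Gaussian weights throughout. Put $\epsilon=1/(2t-1)$ and
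$$\gamma_1=3,\qquad \gamma_t=2\sqrt{3+3\epsilon+\epsilon^2}-2-\epsilon\quad(t\ge2).\tag{2}$$

| $t$ | 1 | 2 | 3 | 5 | 15 | limit |
|---|---|---|---|---|---|---|
| Exponent in (1) | 3 | 3 | 3 | 3 | 3 | 3 |
| $\gamma_t$ | 3 | 1.722 | 1.616 | 1.547 | 1.490 | 1.464 |

Our results are as follows.

1) For configurations of diameter at most $L$, the exponent $3$ in (1) can be replaced by $\gamma_t$ (Theorem 1).

2) The kernel error obeys the same bound with $\min\{t,1+\lambda\}$ in place of $t$ (Theorem 2).

3) For no $t$ can the exponent $\gamma_t$ or the rate $1/K$ be improved, for either quantity, even in the plane (Theorem 3).

4) Under the enclosing-ball hypothesis of [1], the best exponent is $3$ for $t=1$ and lies between $5/4+3\epsilon/4$ and $5/4+2\epsilon$ for $t\ge2$ (Theorem 4).

The upper bounds build on an idea of Sağlam [10]. For a symmetric nonnegative matrix $M$ and nonnegative unit vectors $u,v$, he proved that $m_k=\langle v,M^ku\rangle$ satisfies $m_{k+2}\ge m_k^{1+2/k}$. His proof lengthens a conditioned walk and accounts for its entropy in both time directions. To obtain a sharp exponent we must also keep track of where the walk is. We do so by splitting the path entropy into two-marginal transport costs, a standard device for the Schrödinger problem [12], and using the positivity of the Sinkhorn divergence, due to Feydy et al. [11]. Logarithmic gradients along bridges, of which Lemma 3 uses a discrete form, also appear in [13].

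Section II gives the upper bounds, Section III describes the extremal dictionaries, and Section IV concludes. The longer proofs are in the appendices.

## II. Proposed Analysis

### A. The Two Kernels

A *configuration* consists of bases $b_1,\dots,b_K$ and queries $x,y$ in a Euclidean space of any dimension. These are $K+2$ distinct nodes, though their locations may coincide. We rescale by $\sqrt2\sigma$, so that the weights are $w(u,v)=e^{-|u-v|^2}$ and all squared distances are at most $\lambda$. As in [1], the graphs include loops. Write
$$q=e^{-\lambda},\qquad s=2t,\qquad n=s-1=1/\epsilon .$$

Let $D_0(u)=\sum_i w(u,b_i)$. The LSGC code is $c^t(x)=\tilde P^{\,t-1}\tilde l(x)$, where
$$\tilde P_{ij}=\frac{w(b_i,b_j)}{\sqrt{D_0(b_i)D_0(b_j)}},\qquad 
\tilde l_i(x)=\frac{w(x,b_i)}{\sqrt{D_0(x)\,\big(D_0(b_i)+w(x,b_i)\big)}},$$
and $\mathcal K^s(x,y)=c^t(x)^\top c^t(y)$. The kernel $\tilde p^s$ is the $s$-th power of the symmetrically normalized weight matrix on all $K+2$ nodes.

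Both kernels are sums over paths. Let $\Omega$ be a compact convex set of squared diameter at most $\lambda$ that contains the configuration. For a finitely supported probability measure $\mu$ on $\Omega$ and $u,v\in\Omega$, define
$$d(u)=\sum_z\mu(z)w(u,z),\qquad Pf(u)=\frac1{d(u)}\sum_z\mu(z)w(u,z)f(z),$$
$$U_k(u,v)=\sum_{z_1,\dots,z_{k-1}}\ \prod_{i=0}^{k-1}w(z_i,z_{i+1})\prod_{i=1}^{k-1}\frac{\mu(z_i)}{d(z_i)},\qquad z_0=u,\ z_k=v.\tag{3}$$
The *bridge* is the Markov chain $(Z_0,\dots,Z_k)$ whose law is proportional to the summands of (3).

The kernel $U_k$ is symmetric, and the functions $g_k=U_k(\cdot,v)/d$ satisfy $g_{k+1}=Pg_k$. Since $w$ and $d$ take values in $[q,1]$, and $P$ is an average,
$$q\le g_k\le 1/q,\qquad U_k\ge q^2.\tag{4}$$

For $0\le\tau\le1$, give each base mass $1$ and each query mass $\tau$. Let $\mu_\tau$ be the resulting probability measure, let $U^\tau$ be its kernel (3), and let $D_\tau=(K+2\tau)d$ be the unnormalized degree. Put $\delta=1/(Kq)$. Since $D_0\ge Kq$, we have $D_0\le D_1\le(1+2\delta)D_0$. Expanding the matrix powers gives
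$$\tilde p^s(x,y)=\frac{U^1_s(x,y)}{\sqrt{D_1(x)D_1(y)}},\qquad 
\frac1{1+\delta}\le\frac{\mathcal K^s(x,y)\sqrt{D_0(x)D_0(y)}}{U^0_s(x,y)}\le1 .$$
Consequently,
$$\left|\log\frac{\tilde p^s(x,y)}{\mathcal K^s(x,y)}-\log\frac{U^1_s(x,y)}{U^0_s(x,y)}\right|\le2\delta.\tag{5}$$

### B. The Cost of Returning to a Query

For finitely supported probability measures $\alpha,\alpha'$, let
$$T(\alpha,\alpha')=\min_\pi\big\{\mathbb E_\pi|Z-Z'|^2+\mathrm{KL}(\pi\,\|\,\alpha\otimes\alpha')\big\},$$
where $\pi$ ranges over their couplings. The Sinkhorn divergence is
$$S(\alpha,\alpha')=T(\alpha,\alpha')-\tfrac12T(\alpha,\alpha)-\tfrac12T(\alpha',\alpha').$$
By [11, Theorem 1], $S\ge0$ for all boundedly supported probability measures on a Euclidean space. This is the only non-elementary result we use.

Write $\bar\alpha$ for the mean of $\alpha$. Centring both measures lowers $T(\alpha,\alpha')$ by exactly $|\bar\alpha-\bar\alpha'|^2$ and leaves the other two terms unchanged. Hence
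$$S(\alpha,\alpha')\ge|\bar\alpha-\bar\alpha'|^2.\tag{6}$$
The independent coupling gives $T(\alpha,\alpha')\le|\bar\alpha-\bar\alpha'|^2+\operatorname{Var}\alpha+\operatorname{Var}\alpha'$, while $T(\alpha,\delta_x)=|\bar\alpha-x|^2+\operatorname{Var}\alpha$. Therefore
$$S(\alpha,\alpha')\le S(\alpha,\delta_x)+S(\delta_x,\alpha')+|\bar\alpha-\bar\alpha'|^2-|x-\bar\alpha|^2-|x-\bar\alpha'|^2.\tag{7}$$

For $\alpha\ll\mu$, define the cost of waiting one step in $\alpha$ by
$$V(\alpha)=T(\alpha,\alpha)+\mathrm{KL}(\alpha\|\mu)+\mathbb E_\alpha\log d .$$

**Lemma 1.** *With $\alpha_0=\delta_u$ and $\alpha_k=\delta_v$,*
$$-\log U_k(u,v)=\min_{\alpha_1,\dots,\alpha_{k-1}\ll\mu}\Big\{\sum_{i=1}^{k-1}V(\alpha_i)+\sum_{i=0}^{k-1}S(\alpha_i,\alpha_{i+1})\Big\}.$$
*The marginals of the bridge attain the minimum.*

*Proof.* By the Gibbs variational principle, $-\log U_k$ is the minimum, over laws $\mathbb Q$ of the interior nodes, of
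$$\mathrm{KL}(\mathbb Q\|\mu^{\otimes(k-1)})+\mathbb E\sum_{i=0}^{k-1}|Z_i-Z_{i+1}|^2+\mathbb E\sum_{i=1}^{k-1}\log d(Z_i).$$
The bridge attains it, so we may restrict to Markov laws. Such a law is specified by its marginals $\alpha_i$ and arbitrary couplings $\pi_i$ of consecutive marginals. Its relative entropy is
$$\sum_{i=1}^{k-1}\mathrm{KL}(\alpha_i\|\mu)+\sum_{i=0}^{k-1}\mathrm{KL}(\pi_i\|\alpha_i\otimes\alpha_{i+1}).$$
Minimizing over each $\pi_i$ produces $T(\alpha_i,\alpha_{i+1})$. Regroup the terms, using $T(\delta_u,\delta_u)=T(\delta_v,\delta_v)=0$. ∎

Lemma 1 lets us compare a walk that revisits $x$ with one that skips the visit and waits for a step elsewhere.

**Lemma 2.** *For every $\mu$, all $x,y\in\Omega$ and $1\le j\le n$,*
$$Q_j(x,y):=\frac{U_j(x,x)\,U_{s-j}(x,y)}{d(x)\,U_s(x,y)}\le e^{\gamma_t\lambda}.$$

**Theorem 1.** *For all $t,K\ge1$, every configuration of squared diameter at most $\lambda$ satisfies*
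$$\rho\le\frac{(4t-2)\,e^{\gamma_t\lambda}}{K+2}.$$

Both statements are proved in Appendix A.

### C. Removing the Dependence on Time

The extra paths through a query increase the kernel, while the larger degrees decrease it. To show that the two effects cancel over long walks, we need regularity in time. Set
$$J(z,z')=\mu(z)\mu(z')w(z,z'),\qquad \nabla f=f(z)-f(z').$$

**Lemma 3.** *Fix $u,v\in\Omega$, and write $U_k=U_k(u,v)$, $f_j=U_j(u,\cdot)/d$ and $g_j=U_j(\cdot,v)/d$. If $k\ge2$ and $k-1\ge32\lambda$, then*
$$\left|\frac{U_{k+1}}{U_k}-1\right|\le\frac{32\lambda}{k-1},\qquad 
\mathcal D_k:=\sum_{j=1}^{k-1}\sum_{z,z'}J\,|\nabla f_j|\,|\nabla g_{k-j}|\le68\lambda\,U_k.$$

**Theorem 2.** *For all $t,K\ge1$, every configuration of squared diameter at most $\lambda$ satisfies*
$$\mathcal E\le650\,\min\{t,1+\lambda\}\,\frac{e^{\gamma_t\lambda}}{K}.$$

The proofs are in Appendix B.

## III. Worst-Case Dictionaries

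For $t=1$, place every base at one point and both queries at squared distance $\lambda$ from it.

For $t\ge2$, take an equilateral triangle $A,B,y$ of squared side $\ell$. Most bases are placed at $B$ and a small cluster at $A$. The query $x$ satisfies $|x-B|^2=\lambda$ and lies near the side $Ay$. A walk from $x$ to $y$ can wait at $A$ and then use $x$ as a stepping stone. The distance to $B$ keeps the degree of $x$ small, which makes that route heavy. We choose the cluster at $A$ just large enough for waiting there to compete with a detour through $B$.

Put
$$\beta=1+\epsilon,\qquad \kappa=\sqrt{\beta^2+\beta+1},\qquad a=|x-A|^2,\qquad a'=|x-y|^2.$$
The exponent produced by this construction is
$$\Gamma=\lambda+\ell-a-a'+\epsilon(\lambda-a).\tag{8}$$
We use two placements.

- **Placement I.** Take $\ell=\lambda$, $B=0$ and $x=(\beta A+y)/\kappa$. The diameter is $\sqrt\lambda$.
- **Placement II.** Inscribe the triangle in a circle of diameter $\sqrt\lambda$, and take $x$ antipodal to $B$.

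| Placement | $\ell/\lambda$ | $a/\lambda$ | $a'/\lambda$ | $\Gamma/\lambda$ |
|---|---|---|---|---|
| I | $1$ | $2-(2\beta+1)/\kappa$ | $2-(\beta+2)/\kappa$ | $\gamma_t$ |
| II | $3/4$ | $1/4$ | $1/4$ | $5/4+3\epsilon/4$ |

**Theorem 3.** *Let $t\ge1$ and $e^\lambda\ge(400t)^6$. For every $K\ge e^{\gamma_t\lambda}$ there is a planar configuration of squared diameter at most $\lambda$ with*
$$\min\{\rho,\mathcal E\}\ge\frac{e^{\gamma_t\lambda}}{100K}.$$
*If instead $(400t)^{18}\le K<e^{\gamma_t\lambda}$, there is one with $\min\{\rho,\mathcal E\}\ge1/100$.*

For fixed $t$, Theorems 1–3 match up to constant factors when $K\ge e^{\gamma_t\lambda}$. For $\mathcal E$ they match up to a factor $O(1+\lambda)$ throughout the range $t\le e^{\lambda/6}/400$.

**Theorem 4.** *Restrict attention to configurations in a ball of diameter $\sqrt\lambda$.*

*(a) Theorems 1 and 2 hold with $\min\{\gamma_t,\ 5/4+2\epsilon\}$ in place of $\gamma_t$.*

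*(b) For $t=1$, Theorem 3 holds unchanged. For $t\ge2$, $\lambda\ge40t$ and $K\ge e^{(5/4+3\epsilon/4)\lambda}$, some planar configuration has*
$$\min\{\rho,\mathcal E\}\ge \frac{e^{(5/4+3\epsilon/4)\lambda}}{100K}.$$

The proofs are in Appendix C.

## IV. Conclusion

For Gaussian weights, the guarantee of [1] has the right rate in $K$, but it has the right exponent only for one-step codes. For fixed $t$ and large $\lambda$, the number of bases that guarantees a small constant error on every configuration of squared diameter $\lambda$ is $\Theta_t(e^{\gamma_t\lambda})$. The kernel error also admits a bound that does not grow with $t$.

These results concern the worst dictionary and the insertion of two queries. They do not compare the graph of bases with the graph of a full data set, and they do not cover the sparse coding or locality-constrained variants of LSGC. The exact exponent in a ball for finite $t\ge2$ remains open, as does the worst kernel error for $t>e^{\lambda/6}/400$.

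## Appendix A: Proof of Lemma 2 and Theorem 1

For $t=1$, (4) gives $Q_1\le1/(q\cdot q^2)=e^{3\lambda}$. Assume now that $t\ge2$, so that $\epsilon\le1/3$.

**Reduction to four points.** Concatenate the bridge marginals of $U_j(x,x)$ and $U_{s-j}(x,y)$ into a sequence $\alpha_0,\dots,\alpha_s$. Thus $\alpha_0=\alpha_j=\delta_x$ and $\alpha_s=\delta_y$. By Lemma 1,
$$W:=-\log\big(U_j(x,x)U_{s-j}(x,y)\big)=\sum_{\substack{1\le i\le n\\ i\ne j}}V(\alpha_i)+\sum_{i=0}^{n}S(\alpha_i,\alpha_{i+1}).$$
Let $\theta$ be the smallest of the $n-1$ waiting costs in the first sum. Put $A=\bar\alpha_{j-1}$ and $C=\bar\alpha_{j+1}$. Both points lie in $\Omega$.

If $j\ge2$, the bridge from $x$ to itself is invariant under time reversal, so $\bar\alpha_1=A$. Apply (6) to the three distinct steps starting at times $0$, $j-1$ and $j$. This gives
$$W\ge(n-1)\theta+2|x-A|^2+|x-C|^2 .$$
The same inequality holds for $j=1$, since then $A=x$. Set $G=-\log U_s(x,y)-W$. By (4),
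$$G\le2\lambda-(n-1)\theta-2|x-A|^2-|x-C|^2.\tag{9}$$

Now delete $\alpha_j$ from the sequence and repeat a marginal whose waiting cost is $\theta$. The new sequence is admissible in Lemma 1 for $U_s(x,y)$. The repetition costs $\theta$, and (7) bounds the cost of the deletion. Hence
$$G\le\theta+|A-C|^2-|x-A|^2-|x-C|^2.\tag{10}$$

Add $\epsilon$ times (9) to $1-\epsilon$ times (10). The terms in $\theta$ cancel. Also $-\log d(x)\le|x-B|^2$, where $B$ is a point of the support of $\mu$ farthest from $x$. Since $\log Q_j=G-\log d(x)$, we obtain
$$\log Q_j\le2\epsilon\lambda+\Phi_\epsilon,\tag{11}$$
where
$$\Phi_\epsilon=|x-B|^2+(1-\epsilon)|A-C|^2-(1+\epsilon)|x-A|^2-|x-C|^2.$$

**The four-point inequality.** Let $0\le\epsilon\le1/3$, and keep $\beta=1+\epsilon$ and $\kappa^2=\beta^2+\beta+1$. Translate so that $B=0$. Then
$$\Phi_\epsilon=-\beta|x|^2-\beta|A|^2-|C|^2+(1-\epsilon)|A-C|^2+2\langle x,\beta A+C\rangle.$$
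Use $2\langle x,v\rangle\le\kappa|x|^2+|v|^2/\kappa$ together with
$$|\beta A+C|^2=(\beta+1)(\beta|A|^2+|C|^2)-\beta|A-C|^2.$$
The result is
$$\Phi_\epsilon\le(\kappa-\beta)|x|^2+\Big(\frac{\beta+1}\kappa-1\Big)\big(\beta|A|^2+|C|^2\big)+\Big(1-\epsilon-\frac\beta\kappa\Big)|A-C|^2.$$
The first two coefficients are positive because $\beta<\kappa<\beta+1$. The third decreases with $\epsilon$ and equals $2/3-4/\sqrt{37}>0$ at $\epsilon=1/3$. Bounding each squared distance by $\lambda$ therefore gives
$$2\epsilon\lambda+\Phi_\epsilon\le(2\kappa-2-\epsilon)\lambda.\tag{12}$$
Together, (11) and (12) prove Lemma 2.

The function $2\kappa-2-\epsilon$ increases with $\epsilon$. Thus $\gamma_t$ is decreasing, and the case $\epsilon=0$ of (12) shows that any four points of $\Omega$ satisfy
$$\Phi_0\le(2\sqrt3-2)\lambda\le\gamma_t\lambda.\tag{13}$$

**Proof of Theorem 1.** Take $\mu=\mu_1$. Paths that visit the node $x$ at time $j$ carry the fraction $Q_j(x,y)/(K+2)$ of $\tilde p^s(x,y)$. Paths that visit $y$ at time $j$ carry the fraction $Q_{s-j}(y,x)/(K+2)$. Sum these $2n=4t-2$ terms and apply Lemma 2. ∎

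## Appendix B: Proof of Lemma 3 and Theorem 2

**Adding a step.** In a minimizing sequence for $U_k$, the $k-1$ waiting costs sum to at most $-\log U_k\le2\lambda$, because $S\ge0$. Repeating the cheapest marginal gives $U_{k+1}\ge e^{-2\lambda/(k-1)}U_k$. Hence
$$U_k-U_{k+1}\le\frac{2\lambda}{k-1}U_k.\tag{14}$$

**Bounding the gradients.** Fix $1\le j\le k-1$, and write $f=f_j$ and $g=g_{k-j}$. Splitting (3) at time $j$ gives
$$U_k=\sum J f(z)g(z),\qquad U_{k+1}=\sum Jf(z)g(z'),$$
and therefore
$$\sum J\,\nabla f\,\nabla g=2(U_k-U_{k+1}).\tag{15}$$
To control the negative part of $\nabla f\,\nabla g$, we use the identity
$$\Big(\sqrt{f(z)g(z')}-\sqrt{f(z')g(z)}\Big)^2+\nabla f\,\nabla g=\Big(\sqrt{f(z)g(z)}-\sqrt{f(z')g(z')}\Big)^2\ge0.$$
Let $(Z_i)$ be the bridge of length $k+1$. The pair $(Z_j,Z_{j+1})$ has law $\pi(z,z')=Jf(z)g(z')/U_{k+1}$. Writing $\pi^\top$ for its reversal, the identity yields
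$$\sum J\,(\nabla f\,\nabla g)_-\le U_{k+1}\,\big\|\sqrt\pi-\sqrt{\pi^\top}\big\|_2^2.\tag{16}$$

We claim that
$$\big\|\sqrt\pi-\sqrt{\pi^\top}\big\|_2^2\le4I_j,\qquad I_j:=\mathbb E\log\frac{f(Z_j)\,g(Z_{j+1})}{Pf(Z_{j+1})\,Pg(Z_j)}.\tag{17}$$
The Gaussian weight factors as $w(z,z')=\int\psi_\xi(z)\psi_\xi(z')\,d\xi$, where $\psi_\xi(z)$ is a fixed multiple of $e^{-2|z-\xi|^2}$. Adjoin a variable $\Xi$ so that $(Z_j,\Xi,Z_{j+1})$ has density
$$\mu(z)f(z)\,\psi_\xi(z)\psi_\xi(z')\,g(z')\mu(z')/U_{k+1}.$$
Let $\nu_\xi$ be the probability measure proportional to $\psi_\xi\mu$. Given $\Xi=\xi$, the pair $(Z_j,Z_{j+1})$ has density $f(z)g(z')/(\nu_\xi(f)\nu_\xi(g))$ with respect to $\nu_\xi\otimes\nu_\xi$. The measure $\pi_0=\mathbb E[\nu_\Xi\otimes\nu_\Xi]$ is symmetric, and convexity of relative entropy gives
$$\mathrm{KL}(\pi\|\pi_0)\le\mathbb E\log\frac{f(Z_j)g(Z_{j+1})}{\nu_\Xi(f)\,\nu_\Xi(g)}.$$

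Given $Z_j=z$, the density of $\Xi$ is $\nu_\xi(g)/Pg(z)$ times the probability density $\psi_\xi(z)\mu(\psi_\xi)/d(z)$. Nonnegativity of relative entropy gives $\mathbb E\log\nu_\Xi(g)\ge\mathbb E\log Pg(Z_j)$. In the same way, $\mathbb E\log\nu_\Xi(f)\ge\mathbb E\log Pf(Z_{j+1})$. Thus $\mathrm{KL}(\pi\|\pi_0)\le I_j$. Claim (17) now follows from the triangle inequality, the symmetry of $\pi_0$, and the bound $\|\sqrt\pi-\sqrt{\pi_0}\|_2^2\le\mathrm{KL}(\pi\|\pi_0)$.

Since $Pf_j=f_{j+1}$ and $Pg_{k-j}=g_{k-j+1}$, the $I_j$ telescope. By (4),
$$\sum_{j=1}^{k-1}I_j=\mathbb E\log\frac{f_1(Z_1)\,g_1(Z_k)}{f_k(Z_k)\,g_k(Z_1)}\le4\lambda.$$
Combine this with (15)–(17), using $|h|=h+2h_-$, to obtain
$$0\le\mathcal D_k\le2(k-1)(U_k-U_{k+1})+32\lambda\,U_{k+1}.\tag{18}$$
In particular, $U_{k+1}-U_k\le16\lambda U_{k+1}/(k-1)$. When $k-1\ge32\lambda$, this implies $U_{k+1}\le2U_k$. Both assertions of Lemma 3 now follow from (14) and (18). ∎

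**Proof of Theorem 2.** Take $\mu=\mu_\tau$, $u=x$ and $v=y$, and abbreviate $U_s=U_s^\tau(x,y)$. In (3), the factor $\mu(z)/d(z)$ equals the unnormalized mass at $z$ divided by $D_\tau(z)$. Differentiating these factors gives
$$\frac{\partial U_s}{\partial\tau}=\frac{X(x)+X(y)}{K+2\tau},\qquad 
X(o)=d(o)\sum_{j=1}^{n}\big[f_jg_{s-j}-P(f_jg_{s-j})\big](o).\tag{19}$$
Fix $o\in\{x,y\}$. Put $H=e^{\gamma_t\lambda}$ and $c_{i,l}=d(o)f_i(o)g_l(o)$. By Lemma 2, $c_{j,s-j}\le HU_s$.

*Case $t\le32\lambda+1$.* Since $w(o,z)\le d(z)/q$,
$$d(o)P(f_jg_{s-j})(o)\le U_s/q\le HU_s.$$
Hence $|X(o)|\le nHU_s\le64\min\{t,1+\lambda\}HU_s$.

*Case $t>32\lambda+1$.* Here $t\ge2$, and Lemma 3 applies to every $k\ge t$. The covariance formula gives
$$d(o)P(f_jg_{s-j})(o)=c_{j+1,s-j+1}+\frac12\sum_{z,z'}\mu(z)\mu(z')\frac{w(o,z)w(o,z')}{d(o)}\nabla f_j\nabla g_{s-j}.$$
By (13), $w(o,z)w(o,z')/d(o)\le Hw(z,z')$. The covariance terms therefore contribute at most $\frac12H\mathcal D_s\le34\lambda HU_s$ to $|X(o)|$.

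The remaining terms can be rearranged as
$$\begin{aligned}\sum_{j=1}^{n}(c_{j,s-j}-c_{j+1,s-j+1})={}&\sum_{j=1}^{t}(c_{j,s-j}-c_{j,s-j+2})+\sum_{j=t+1}^{n}(c_{j,s-j}-c_{j+2,s-j})\\&+c_{1,s+1}+c_{s+1,1}-c_{t+1,t+1}-c_{t+2,t}.\end{aligned}$$
In each difference on the right, the index that changes is at least $t$. Two applications of Lemma 3 bound the absolute value of that difference by $96\lambda c_{j,s-j}/(t-1)$. Since $n\le3(t-1)$, the two sums contribute at most $288\lambda HU_s$.

Each of the last four terms is at most $HU_{s+2}\le4HU_s$, by Lemma 2 at time $t+1$ and Lemma 3. Two have each sign, so their total is at most $8HU_s$ in absolute value. Altogether,
$$|X(o)|\le(322\lambda+8)HU_s.$$

In both cases $|X(o)|\le322\min\{t,1+\lambda\}HU_s$. Divide (19) by $U_s$, integrate over $\tau\in[0,1]$, and apply (5) with $\delta\le H/K$. ∎

## Appendix C: Proof of Theorems 3 and 4

**From returns to errors.** In this appendix, $d$, $P$, $U$ and $Q=Q_n(x,y)$ refer to $\mu_0$. Consider two families of paths in $U_s^1(x,y)$: those whose interior nodes are all bases, and those whose last interior node is $x$ and whose other interior nodes are bases.

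With the degrees $D_0$, these families have total weights $U_s(x,y)$ and $U_s(x,y)Q/K$. Passing to the degrees $D_1$ multiplies each path weight by a number in $[e^{-2n\delta},1]$. Together with (5), this gives
$$\frac\rho{1-\rho}\ge e^{-2n\delta}\,\frac QK,\qquad \mathcal E\ge\log\Big(1+\frac QK\Big)-4t\delta.\tag{20}$$

Suppose that
$$e^{\lambda/6}\ge400t,\qquad \Gamma\ge5\lambda/4,\qquad \eta:=e^\Gamma/K\le1,\qquad Q\ge e^\Gamma/40.\tag{21}$$
Then $4t\delta\le4t\eta e^{-\lambda/4}\le\eta/100$. By (20), $\rho\ge\eta/42$ and $\mathcal E\ge\eta/41-\eta/100$. Both exceed $\eta/100$. It remains to construct dictionaries satisfying the last inequality of (21).

**One step.** For the first configuration of Section III, $d(x)=q$ and $U_2(x,y)=q^2$. Hence $Q=e^{3\lambda}$, and we take $\Gamma=3\lambda$. This configuration lies on a segment of length $\sqrt\lambda$.

**Two or more steps.** Use Placement I, or Placement II with $\lambda\ge40t$. In Placement I,
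$$\frac{2\beta+1}{\kappa}=\sqrt{4-\frac3{\kappa^2}}\in\Big[\sqrt3,\ \frac{11}{\sqrt{37}}\Big],\qquad \frac{\beta+2}\kappa\ge\frac32.$$
Thus both placements satisfy
$$\lambda/6\le a\le\lambda/3,\qquad a'\le\lambda/2.\tag{22}$$

Put $\omega=e^{-\ell}$. With $M$ bases at $A$ and $K-M$ at $B$, the probability of waiting at $A$ is
$$h(M)=P(A,A)=\frac{M}{M+(K-M)\omega}.$$
Let $h_0=e^{-\epsilon(\lambda-a)}$, and let the real number $M_0$ solve $h(M_0)=h_0$. Then
$$\frac{M_0}{K-M_0}=\frac{\omega h_0}{1-h_0}\le\frac{\omega n}{\lambda-a}\le\frac12.\tag{23}$$
Using $K\ge e^\Gamma$, (8) and (22), we also have
$$M_0\ge\tfrac12K\omega h_0\ge\tfrac12e^{\lambda-a-a'}\ge\tfrac12e^{\lambda/6}\ge2n.$$
Choose $M=\lfloor M_0\rfloor$ and write $h=h(M)$. Since $h(M)/M$ decreases with $M$, we get $h_0(1-1/M_0)\le h\le h_0$. In particular, $h^{n-1}\ge h_0^{n-1}/2$.

We now estimate the three factors of $Q$. First, by (23),
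$$d(x)\le q\Big(1+\frac{n\,e^{\lambda-\ell-a}}{\lambda-a}\Big)\le2q.$$
Indeed, the fraction is at most $ne^{-\lambda/6}$ in Placement I and equals $4n/(3\lambda)$ in Placement II.

Second, keep only the loops whose interior nodes lie at $A$. Since $e^{-a}h_0^n=q$,
$$U_n(x,x)\ge e^{-2a}h^{n-1}\ge\frac{e^{-a}q}{2h_0}.$$

Third, the chain on $\{A,B\}$ has second eigenvalue $h-P(B,A)\in[0,h]$. If $\varpi$ is its stationary probability of $A$, then
$$P^n(x,A)\le P(x,A)h^{n-1}+\varpi.$$
Because $M\le K/2$, we have $1/d(B)\le2$ and $\varpi/d(A)\le M/((K-M)d(B))\le2$. Both $A$ and $B$ have weight $\omega$ to $y$, and $d(x)P(x,A)/d(A)=e^{-a}h$. Hence
$$U_s(x,y)=\omega\,d(x)\Big[\frac{P^n(x,A)}{d(A)}+\frac{P^n(x,B)}{d(B)}\Big]\le\omega\big(e^{-a}h^n+4d(x)\big)\le9\omega q.$$

Combining the three estimates gives
$$Q=\frac{U_n(x,x)\,e^{-a'}}{d(x)\,U_s(x,y)}\ge\frac{e^{-a-a'}}{36\,h_0\,\omega\,q}=\frac{e^\Gamma}{36}.$$
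This proves (21). It establishes the first assertion of Theorem 3 and, since $\lambda\ge40t$ implies $e^{\lambda/6}\ge400t$, also Theorem 4(b) for $t\ge2$.

For the second assertion of Theorem 3, apply the first with $\lambda'=(\log K)/\gamma_t<\lambda$. The condition $e^{\lambda'}\ge(400t)^6$ holds because $K\ge(400t)^{18}$ and $\gamma_t\le3$. For $t=1$ all these configurations lie in a ball of diameter $\sqrt\lambda$, which completes Theorem 4(b).

**The upper bound in a ball.** Let $\Omega$ be the ball of radius $\sqrt\lambda/2$ about the origin. Expanding the squares gives
$$\Phi_\epsilon\le\Phi_0=|x|^2+2|B|^2+|A|^2+|C|^2-|x+B|^2-|A+C-x|^2\le\tfrac54\lambda.$$
By (11), Lemma 2 holds with exponent $5/4+2\epsilon$, and (13) holds with exponent $5/4$. The proofs of Theorems 1 and 2 use only these two inequalities about the exponent, together with the facts that it is at least $1$ and does not increase with $t$. They therefore prove Theorem 4(a). ∎
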